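# How Much Adaptation Can Help Random Search for Lipschitz Optimization under Normal Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the number of evaluations needed to reach a target value of an $L$-Lipschitz black-box function when level sets are measured by the standard normal distribution. We bound the cost of multilevel splitting in terms of $L$ and the distribution of the objective values alone. The bound does not depend on the dimension and needs no mixing assumption. For classes of objectives defined by a tail bound that meets a curvature condition, we show that in high dimension no algorithm improves on it by more than logarithmic factors, whether or not it uses a surrogate model. For example, suppose the values have a sub-Gaussian upper tail of scale $\sigma\le L$, and the target probability $p$ is within a logarithmic factor of that tail bound. Then the optimal worst-case cost in high dimension is $p^{-(L-\sigma)/(L+\sigma)}$ up to powers of $\ln(1/p)$, against $1/p$ for pure random search.**

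## I. INTRODUCTION

Consider the problem

$$\text{find } x\in\mathbb R^d \text{ such that } H(x)\ge y, \tag{1}$$

where $y$ is a target value and $H$ is $L$-Lipschitz in the Euclidean norm. The constant $L$ is known, and $H$ is accessible only through exact evaluations. Let $\gamma$ be the standard normal distribution on $\mathbb R^d$. The *range distribution* of $H$ is described by $p(s):=\gamma(H\ge s)$.

Two classical benchmarks depend on $H$ only through its range distribution. Pure random search needs $1/p(y)$ evaluations on average. Pure adaptive search [18] needs about $\ln(1/p(y))$ iterations, but each iteration calls for a sample from an improving level set, and the cost of that sample is not counted. Annealing adaptive search [15] makes the same idealization with Boltzmann distributions. The MARS algorithm [12] approximates those distributions by importance sampling, and the EARS algorithm of Zhang and Hu [19] does so with a surrogate model. The convergence proof of EARS for Lipschitz objectives relies on its uniformly sampled points. It therefore leaves open how much is gained by adapting the search, and how much of that gain requires a surrogate.

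This paper gives two results on these questions.

* Theorem 1 applies to every Lipschitz objective in every dimension. For $p(y)\le1/2$, multilevel splitting solves (1) with $O(\kappa\ln^9(1/p(y)))$ evaluations, where $\kappa$ is an explicit functional of $L$ and the range distribution. It also estimates $p(y)$ and samples approximately from the target set.
* Theorem 2 concerns the objectives that obey a given tail bound and a given lower bound on $p(y)$. If the tail bound meets a curvature condition (A3 below) and the dimension is at least of order $\ln^3(1/p(y))$, splitting is minimax optimal among all randomized algorithms, up to logarithmic factors.

On these classes, a surrogate built from all past data can improve the worst case only by logarithmic factors over a method that retains just its current population.

The splitting algorithm itself is not new. It is a form of subset simulation [2], [7]. Earlier analyses treat the large-population limit [7], assume exact sampling from level sets [10], or assume mixing within prescribed modes [17]. Breitung [6] gave examples in which the method follows a misleading direction. Our functional $\kappa$ plays a role similar to the imbalance of a search tree in Aldous and Vazirani [1]. Rates for failure probabilities and Boltzmann sampling in fixed dimension appear in [4] and [11].

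The closest dimension-free result known to us is [20]. It shows that exact sampling from a measure proportional to $e^{H/t}d\gamma$ costs $\exp((1/8+o(1))L^2/t^2)$ evaluations in the worst case over all $L$-Lipschitz $H$. Our upper bound depends on the range distribution of the individual objective, and our lower bound holds separately for each admissible tail.

Sections II and III define $\kappa$ and state the algorithm. Section IV proves the two theorems. Section V works out examples, including the Boltzmann expectations used in [19], and Section VI concludes.

## II. BACKGROUND AND MOTIVATION

Let $\varphi$ be the standard normal density on the line, $\Psi(a):=\int_a^\infty\varphi$ its tail, and $\lambda:=\varphi/\Psi$ its hazard rate. We use three standard facts. See [13] for the first two and [16] for the third.

**G1 (isoperimetry):** If $\gamma(S)\ge\Psi(a)$, then the points within distance $r$ of $S$ have measure at least $\Psi(a-r)$. In particular, a set of measure $\Psi(a)$ has Gaussian boundary measure at least $\varphi(a)$.

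**G2 (concentration):** If $F$ is $K$-Lipschitz, then $\gamma(F\ge\int F\,d\gamma+r)\le e^{-r^2/(2K^2)}$ for $r\ge0$.

**G3 (hazard rate):** We have $0<\lambda'<1$ and $a<\lambda(a)\le1+\max(a,0)$.

Suppose that $p(y)\ge\Psi(\alpha)$. Every point within distance $r$ of the target set has value at least $y-Lr$, so G1 gives

$$p(y-Lr)\ge\Psi(\alpha-r),\qquad r\ge0. \tag{2}$$

The right side is the mass that is guaranteed to surround the target. The rest of the level set may lead nowhere. This suggests comparing the two sides of (2).

*Definition 2.1:* For a real number $\alpha$ with $p(y)\ge\Psi(\alpha)$, the *dilution* of the target is

$$\kappa=\kappa(y,\alpha):=\sup_{r\ge0}\frac{p(y-Lr)}{\Psi(\alpha-r)}. \tag{3}$$

Always $1\le\kappa\le1/\Psi(\alpha)$. One may hope that a population of about $\kappa$ points keeps a member near the target at every level. The difficulty is that level sets can be disconnected or have narrow passages, so a random walk on them need not mix. Our proof shows that a walk started from the target spreads as fast as the right side of (2) grows, whether or not it mixes.

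Uniform sampling on a box $[0,\ell]^d$, as in the experiments of [19], reduces to this setting. The map $x\mapsto(\ell\Psi(x_1),\dots,\ell\Psi(x_d))$ sends $\gamma$ to the uniform distribution and is $\ell/\sqrt{2\pi}$-Lipschitz. All our upper bounds therefore hold on the box with $L$ replaced by $L\ell/\sqrt{2\pi}$. The lower bound is proved for the normal setting only.

## III. ALGORITHM DESCRIPTION

The inputs are $y$, $L$, a population size $N$, and an integer $R\ge\max(10,\alpha)$. Set

$$J=R^2,\qquad T=R^{10},\qquad \tau=\frac1{4R^4},\qquad \rho=\sqrt{1-\tau^2}.$$

For $0\le j\le J$, let $s_j=y-LR+jL/R$ and $D_j=\{H\ge s_j\}$, so that $s_J=y$.

Define a Markov kernel $P_j$ on $D_j$ as follows. From $x$, stay put with probability $1/2$. Otherwise propose $\rho x+\tau Z$ with $Z\sim\gamma$, and move there if the proposal lies in $D_j$.

**0:** Draw $N$ independent points from $\gamma$. Set $j=0$ and $q_{-1}=1$.

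**1:** Call the current points that lie in $D_j$ the survivors. Let $\hat\gamma_j$ be the measure giving mass $q_{j-1}/N$ to each survivor, and let $q_j$ be its total mass.

**2:** If $j=J$, return $\hat\gamma_J$. If there are no survivors, set all later measures to zero and stop.

**3:** Independently $N$ times, pick a survivor uniformly and run $T$ steps of $P_j$ from it. The end points form the new population. Increase $j$ by one and return to Step 1.

The algorithm makes at most $N(1+R^{12})$ evaluations. We write $\hat\gamma_j(\Gamma)$ for the integral of a function $\Gamma$ against $\hat\gamma_j$.

## IV. EVALUATION COMPLEXITY

Throughout, $C$ denotes an absolute constant whose value may change from line to line. Norms $\|\cdot\|$ and inner products of functions are those of $L^2(\gamma)$. In all proofs we divide objective values by $L$ and so take $L=1$. Tail bounds will be described by a *profile* $f$. We use the following assumptions.

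**A1:** $H$ is $L$-Lipschitz, $p(y)\ge\Psi(\alpha)$, and $R\ge\max(10,\alpha)$.

**A2:** The profile $f:[0,B]\to\mathbb R$ is strictly increasing and $L$-Lipschitz, with $B>0$ and $f(B)=y$. The number $A$ satisfies $A\ge\max(B,1)$.

**A3:** The function $(y-f(a))^2-L^2a^2$ is concave on $[0,B]$.

The natural profile of an objective is its normal quantile function, given by $p(f(a))=\Psi(a)$ when the range distribution is continuous. By (2), that function is automatically $L$-Lipschitz.

Only the lower bound uses A3. For twice differentiable $f$ it reads $f'^2-(y-f)f''\le L^2$, so it holds for any $C^2$ profile once $L$ is large enough. It also holds for every convex $L$-Lipschitz profile, since $(y-f(a))f'(a)+L^2a$ is then nondecreasing.

We begin with the upper bound. The first lemma is a standard functional form of G1.

*Lemma 1:* If $F\ge0$ is bounded and Lipschitz and $\gamma(F>0)\le\Psi(a)$, then $\int|\nabla F|\,d\gamma\ge\lambda(a)\int F\,d\gamma$.

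*Proof:* By the coarea inequality [5], the left side is at least the integral over $s>0$ of the boundary measure of $\{F>s\}$. By G1 and the monotonicity of $\lambda$, this boundary measure is at least $\lambda(a)\gamma(F>s)$. ■

The next lemma is the central estimate. If $h\ge0$ has integral $p$, then $p^2/\|h\|^2$ measures the volume over which $h$ is spread. The lemma says that this volume grows at essentially the isoperimetric rate from one level to the level below.

*Lemma 2:* Let A1 hold and put $p=p(y)$. Let $0\le j<J$, and let $h:\mathbb R^d\to[0,1]$ vanish outside $D_{j+1}$ and have integral $p$. Let $u=P_j^Th$ on $D_j$ and $u=0$ elsewhere. Then for every $a\le R$,

$$\Psi(a)\|u\|^2\le e^{C/R^2}\,\Psi(a+1/R)\|h\|^2+Cp^2. \tag{4}$$

*Proof:* Write $P=P_j$, $D=D_j$, $D'=D_{j+1}$ and $D^\circ=\{H\ge s_j+R^{-3}\}$. Thus $D'\subseteq D^\circ\subseteq D$. Let $X,Z\sim\gamma$ be independent and put $Y=\rho X+\tau Z$.

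*Step 1: $u$ is locally almost constant.* The pair $(X,Y)$ is exchangeable and $P$ is lazy. Hence $P$ is self-adjoint on $L^2(\gamma|_D)$, with spectrum in $[0,1]$. In particular $\|u\|\le\|h\|$, and

$$\|u\|^2=\langle h,P^{2T}h\rangle\le\langle h,P^Th\rangle\le\|h\|\,\|u1_{D'}\|. \tag{5}$$

Since $x^{2T}(1-x)\le1/(4T)$ on $[0,1]$, we also have

$$E\big[(u(X)-u(Y))^2;\,X,Y\in D\big]=4\langle u,(I-P)u\rangle\le\|h\|^2/T.$$

To control jumps out of $D$, represent $(X,Y)$ in law as

$$\big(\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_1,\ \sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_2\big),$$

with independent $Z_i\sim\gamma$. Given $Z_0$, the difference $H(X)-H(Y)$ has mean zero. As a function of $(Z_1,Z_2)$, its squared Lipschitz constant is at most $2(1-\rho)\le2\tau^2$. By G2,

$$\Pr(X\in D^\circ,\ Y\notin D)\le e^{-R^{-6}/(4\tau^2)}=e^{-4R^2}\le\|h\|^2/T.$$

The last inequality uses $\|h\|\ge p\ge\Psi(R)\ge e^{-R^2}$ and $R\ge10$. Define $\omega(x):=E[(u(\rho x+\tau Z)-u(x))^2]$. As $0\le u\le1$, the two estimates give

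$$\int_{D^\circ}\omega\,d\gamma\le2\|h\|^2/T. \tag{6}$$

*Step 2: smoothing and truncation.* Let $G(x)=E[u(\rho x+\tau Z)]$. Then $0\le G\le1$, $\int G\,d\gamma=p$, and $\|G\|\le\|u\|$. Differentiating the normal density gives

$$\nabla G(x)=\frac\rho\tau\,E\big[Z\,(u(\rho x+\tau Z)-u(x))\big].$$

The Cauchy–Schwarz inequality, applied in each direction for the gradient, yields

$$(G-u)^2\le\omega,\qquad|\nabla G|^2\le\omega/\tau^2. \tag{7}$$

As in the usual proof of a Nash inequality, put $F=(G-p/\Psi(a))_+$. Markov's inequality gives $\gamma(F>0)\le\Psi(a)$. Moreover,

$$G^2\le F^2+2pG/\Psi(a). \tag{8}$$

*Step 3: part of the mass of $F^2$ lies outside $D'$.* Write $\lambda=\lambda(a)$, $\Delta=R^{-1}-R^{-3}$ and $b=e^{-\lambda\Delta}$. We use an exponential weight of Agmon type. Let

$$\chi(s)=\frac{e^{\lambda s}-1}{e^{\lambda\Delta}-1},\qquad0\le s\le\Delta,$$

extended by $0$ to the left and by $1$ to the right. On $(0,\Delta)$ it satisfies $\chi'=\lambda\chi+\lambda b/(1-b)$.

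Apply Lemma 1 to $F^2\chi(H-s_j-R^{-3})$. The second factor vanishes outside $D^\circ$ and equals one on $D'$. Its gradient is zero almost everywhere on these two sets, and has norm at most $\chi'$ between them. Cancelling the terms in $\lambda\chi$ gives

$$\lambda\int_{D'}F^2d\gamma\le\frac{\lambda b}{1-b}\int_{D^\circ\setminus D'}F^2d\gamma+2\int_{D^\circ}F|\nabla F|\,d\gamma.$$

The first integral on the right is at most $\|F\|^2-\|F1_{D'}\|^2$. Rearranging, and using $(1-b)/\lambda\le1/R$ together with (6) and (7), we obtain

$$\|F1_{D'}\|^2\le b\|F\|^2+\frac{2\sqrt2}{R\tau\sqrt T}\|h\|^2\le b\|u\|^2+\frac{12}{R^2}\|h\|^2.$$

By (8), $\|G1_{D'}\|^2\le\|F1_{D'}\|^2+2p^2/\Psi(a)$. By (6) and (7),

$$\|u1_{D'}\|^2-\|G1_{D'}\|^2\le\|u+G\|\,\|(u-G)1_{D'}\|\le\|h\|^2/R^2.$$

Consequently,

$$\|u1_{D'}\|^2\le b\|u\|^2+\mathcal E,\qquad\mathcal E:=\frac{13}{R^2}\|h\|^2+\frac{2p^2}{\Psi(a)}. \tag{9}$$

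*Step 4: conclusion.* Squaring (5) and inserting (9) gives $\|u\|^4\le\|h\|^2(b\|u\|^2+\mathcal E)$. If $\|u\|^2\ge b\|h\|^2$, division by $\|u\|^2$ shows that

$$\|u\|^2\le b\|h\|^2+\mathcal E/b.$$

In the opposite case this bound is trivial.

By G3, $\lambda\le R+1$, so $b\ge e^{-1.1}$. Also by G3,

$$\ln\frac{\Psi(a)}{\Psi(a+1/R)}\le\frac\lambda R+\frac1{2R^2}.$$

Hence $b\Psi(a)\le e^{2/R^2}\Psi(a+1/R)$. Multiplying the bound on $\|u\|^2$ by $\Psi(a)$ proves (4). ■

We now iterate over the levels. Put $h_J=1_{D_J}$. For $j<J$, put $h_j=P_j^Th_{j+1}$ on $D_j$ and $h_j=0$ elsewhere. Let $a_j=\alpha-R+j/R$.

*Proposition 1:* If A1 holds, then $\|h_j\|^2\le CR^2p(y)^2/\Psi(a_j)$ for $0\le j\le J$.

*Proof:* Each $h_j$ takes values in $[0,1]$. It has integral $p(y)$ because $P_j$ preserves $\gamma|_{D_j}$. Let $U_j=\Psi(a_j)\|h_j\|^2/p(y)^2$. Then $U_J\le1$, and Lemma 2 with $a=a_j$ gives $U_j\le e^{C/R^2}U_{j+1}+C$. The recursion has $R^2$ steps, so $U_j\le CR^2$. ■

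This estimate controls the fluctuations of the algorithm.

*Theorem 1:* Let A1 hold and let $\varepsilon,\delta\in(0,1)$. There is an absolute constant $C_0$ such that, if $N\ge C_0R^6\kappa/(\varepsilon\delta)^2$, then for every measurable $\Gamma$ with $|\Gamma|\le1$,

$$\Pr\Big(\Big|\hat\gamma_J(\Gamma)-\int_{\{H\ge y\}}\Gamma\,d\gamma\Big|>\varepsilon\,p(y)\Big)\le\delta. \tag{10}$$

In particular, with $N=\lceil64C_0R^6\kappa\rceil$, the algorithm solves (1) with probability at least $3/4$ using $O(R^{18}\kappa)$ evaluations, in any dimension.

*Proof:* We use the standard martingale decomposition of a particle method [9]. Define $h_j^\Gamma$ by the same recursion as $h_j$, starting from $h_J^\Gamma=\Gamma1_{D_J}$. Then $|h_j^\Gamma|\le h_j$.

Let $\mathcal F_j$ be the history up to the formation of $\hat\gamma_j$. If $q_j>0$, the next population is conditionally i.i.d. with law $(\hat\gamma_j/q_j)P_j^T$. For bounded $\psi$ it follows that

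$$E[\hat\gamma_{j+1}(\psi)\mid\mathcal F_j]=\hat\gamma_j\big(P_j^T(\psi1_{D_{j+1}})\big),$$

and this also holds when $q_j=0$. By induction, $E\hat\gamma_j(\psi)=\int_{D_j}\psi\,d\gamma$. Thus $M_j:=\hat\gamma_j(h_j^\Gamma)$ is a martingale with mean $M_{-1}:=\int_{D_J}\Gamma\,d\gamma$. Its variances satisfy

$$\operatorname{Var}M_0\le\frac{\|h_0\|^2}N,\qquad\operatorname{Var}(M_{j+1}\mid\mathcal F_j)\le\frac{q_j}N\,\hat\gamma_j\big(P_j^T(h_{j+1}^2)\big).$$

Put $K=2J/\delta$ and

$$\tilde M=M_0-M_{-1}+\sum_{j=0}^{J-1}1\{q_j\le Kp(s_j)\}\,(M_{j+1}-M_j).$$

Since $Eq_j=p(s_j)$, Markov's inequality shows that $\tilde M=M_J-M_{-1}$ with probability at least $1-\delta/2$. The terms of $\tilde M$ are orthogonal, so

$$E\tilde M^2\le\frac1N\Big(\|h_0\|^2+K\sum_{j=0}^{J-1}p(s_j)\|h_{j+1}\|^2\Big).$$

We have $\Psi(a_0)\ge1/2$. By (3) and G3, we also have $p(s_j)\le\kappa\Psi(a_j)\le e^{1.1}\kappa\Psi(a_{j+1})$. Proposition 1 therefore gives

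$$E\tilde M^2\le\frac{CR^6\kappa\,p(y)^2}{\delta N}.$$

Chebyshev's inequality proves (10). Taking $\Gamma=1$, $\varepsilon=1/2$ and $\delta=1/4$ shows that a final survivor exists with probability at least $3/4$. ■

For $0<p(y)\le1/2$, the choice $\alpha=\Psi^{-1}(p(y))$ gives the cost $O(\kappa\ln^9(1/p(y)))$ quoted in Section I. Success in (1) is observable, so $N$ can be doubled repeatedly when $\kappa$ is unknown.

The theorem also prices an approximate iteration of pure adaptive search. Apply (10) to an indicator function and to the constant $1$, with $\varepsilon\le1/2$. It follows that a uniformly chosen final survivor (or an arbitrary point, if there is none) is within total variation distance $4\varepsilon+2\delta$ of $\gamma(\cdot\mid H\ge y)$.

We turn to optimality. Under A2, let $\mathcal H_d(f,A)$ be the class of $L$-Lipschitz functions on $\mathbb R^d$ that satisfy

$$p(f(a))\le e^{-a^2/2}\quad(0\le a\le B),\qquad p(y)\ge p_A:=\frac{e^{-A^2/2}}{20A^2}. \tag{11}$$

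This class contains every $L$-Lipschitz objective whose normal quantile function equals $f$ on $[0,B]$.

Let $n_d(f,A)$ be the least $n$ for which some randomized algorithm solves (1) with probability at least $3/4$ on every member of the class, using at most $n$ evaluations. The algorithm may know $f$ and $A$, evaluate anywhere in $\mathbb R^d$, and use unlimited memory and computation. Define $w\ge0$ by

$$w^2:=\max_{0\le a\le B}\Big\{\Big(A-\frac{y-f(a)}L\Big)^2-a^2\Big\}. \tag{12}$$

The maximum is nonnegative because A2 implies

$$a\le A-\frac{y-f(a)}L\le A. \tag{13}$$

The hard objectives will consist of a visible ramp with profile $f$ and a peak placed obliquely to it, so that the ramp covers the foot of the peak. The next lemma finds the position of the peak.

*Lemma 3:* Let A2 and A3 hold with $L=1$, and suppose $w>0$. There is $v=(v_1,v_2)$ with $|v|=A$, $v_1\ge0$ and $v_2\ge w$ such that

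$$y-f(a)\le|(a,w)-v|,\qquad0\le a\le B. \tag{14}$$

*Proof:* Let $a_*$ attain the maximum in (12). Put

$$\xi=A-y+f(a_*)=\sqrt{a_*^2+w^2},\qquad v=\frac A\xi\,(a_*,w).$$

Then $|v|=A$ and $v_1\ge0$, and $v_2\ge w$ by (13).

If $a_*=0$, then $v=(0,A)$, and $|(a,w)-v|\ge A-w=y-f(0)\ge y-f(a)$.

If $a_*=B$, then $v=(B,w)$, and (14) is the Lipschitz property of $f$.

Now let $0<a_*<B$. By maximality, $y-f(a)\ge A-\sqrt{a^2+w^2}$, with equality at $a_*$. The right side is positive near $a_*$. Hence, near $a_*$,

$$(y-f(a))^2-a^2\ge A^2+w^2-2A\sqrt{a^2+w^2},$$

again with equality at $a_*$. The left side is concave by A3. A concave function that is touched from below by a differentiable function at an interior point lies everywhere below the tangent line at that point. Therefore, on all of $[0,B]$,

$$(y-f(a))^2-a^2\le A^2+w^2-\frac{2A}\xi(aa_*+w^2)=|(a,w)-v|^2-a^2.\qquad■$$

We hide the second coordinate along a random direction, a device that goes back to Nemirovski and Yudin [14].

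*Proposition 2:* If A2 and A3 hold and $d\ge26A^6$, then $n_d(f,A)\ge\frac14e^{w^2/2}-1$.

*Proof:* We may assume $w>0$. Take $v$ from Lemma 3 and fix $0<\eta<w$. Extend $f$ to the real line by constants on either side of $[0,B]$.

Write $x=(x_1,x')$ with $x'\in\mathbb R^m$ and $m=d-1\ge25A^6$. Let $\Pi$ be the projection onto the ball of radius $\sqrt m+A+4$ about the origin of $\mathbb R^m$. For a unit vector $\theta\in\mathbb R^m$, put $z=\langle\theta,\Pi x'\rangle$ and $z_0=\langle\theta,x'\rangle$. With $Q=[v_1,\infty)\times[v_2,\infty)$, define

$$H_0(x)=\min\{f(x_1),\,y-\eta\},\qquad H_\theta(x)=\max\big\{H_0(x),\ y-\operatorname{dist}((x_1,z),Q)\big\}.$$

Both functions are $1$-Lipschitz.

*The peak is hidden.* We claim that

$$H_\theta(x)=H_0(x)\quad\text{whenever }z\le w-\eta. \tag{15}$$

For such $x$, the distance to $Q$ is at least $v_2-z\ge\eta$. It remains to show that it is at least $y-f(x_1)$, which is trivial when $x_1\ge B$. When $x_1<B$, put $a=\min\{\max(x_1,0),v_1\}\in[0,B]$. Then (14) gives

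$$\operatorname{dist}((x_1,z),Q)\ge|(a,w)-v|\ge y-f(a)\ge y-f(x_1).$$

This proves (15).

*Each $H_\theta$ belongs to the class.* Under $\gamma$, the pair $(x_1,z_0)$ is standard normal in the plane. The tail bound in (11) is trivial for $a=0$. Let $0<a\le B$ and suppose $H_\theta(x)\ge f(a)$.

If $H_\theta(x)=H_0(x)$, then $x_1\ge a$. Otherwise $z>0$ by (15), so $z_0\ge z$ and $\operatorname{dist}((x_1,z_0),Q)\le y-f(a)$. The quadrant $Q$ lies in the half-plane $\{\langle\cdot,v/A\rangle\ge A\}$. Hence, by (13),

$$\langle(x_1,z_0),v/A\rangle\ge A-y+f(a)\ge a.$$

The two cases together give $\gamma(H_\theta\ge f(a))\le2\Psi(a)\le e^{-a^2/2}$.

Next, G2 shows that $\Pi x'=x'$ except with probability at most $e^{-(A+4)^2/2}$. By G3 and the inequality $(1+v_1)(1+v_2)\le3A^2$,

$$\gamma(H_\theta\ge y)\ge\Psi(v_1)\Psi(v_2)-e^{-(A+4)^2/2}\ge\frac{e^{-A^2/2}}{A^2}\Big(\frac1{6\pi}-e^{-8}\Big)\ge p_A.$$

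*The peak is hard to find.* Let $\theta$ be uniform on the unit sphere. The spherical cap bound [3] states that $\Pr(\langle\theta,\zeta\rangle\ge r)\le e^{-mr^2/(2|\zeta|^2)}$ for $r>0$ and $\zeta\ne0$. Since $|\Pi x'|\le\sqrt m(1+A^{-2})$ and $w\le A$, every fixed $x$ satisfies

$$\Pr(z>w-\eta)\le e^{1-(w-\eta)^2/2}.$$

Run an algorithm with $n$ evaluations on $H_0$. Its evaluation points and its output are at most $n+1$ points, all independent of $\theta$. Suppose all of them have $z\le w-\eta$. By (15), the run on $H_\theta$ with the same random seed is then identical, and its output has value below $y$. Success with probability $3/4$ on the class therefore requires

$$\tfrac34\le(n+1)\,e^{1-(w-\eta)^2/2}.$$

Letting $\eta\downarrow0$ and using $3/(4e)>1/4$ completes the proof. ■

These objectives follow the prescribed profile closely. They satisfy $\Psi(a)\le\gamma(H_\theta\ge f(a))\le2\Psi(a)$ for all $a\ge0$ with $f(a)\le y-\eta$. We can now state the main result.

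*Theorem 2:* If A2 holds, then in every dimension

$$n_d(f,A)\le CA^{20}e^{w^2/2}, \tag{16}$$

and the algorithm of Section III achieves this bound. If in addition A3 holds and $d\ge26A^6$, then

$$n_d(f,A)\ge\tfrac14e^{w^2/2}-1. \tag{17}$$

*Proof:* Inequality (17) is Proposition 2. For (16), define $\alpha$ by $\Psi(\alpha)=p_A$. Then $A\le\alpha\le4A$, so A1 holds on the whole class with $R=\lceil10A\rceil$.

Since $\lambda$ is increasing, the ratio $\Psi(\alpha-r)/\Psi(A-r)$ is nondecreasing in $r$. For $r\ge0$ it is therefore at least $p_A/\Psi(A)\ge1/(8A)$.

Let $H\in\mathcal H_d(f,A)$. If $r=y-f(a)$ with $a\in[0,B]$, then (11), (13) and G3 give

$$\frac{p(y-r)}{\Psi(\alpha-r)}\le8A(1+A)\,\frac{e^{-a^2/2}}{\varphi(A-y+f(a))}\le CA^2e^{w^2/2}.$$

For $r>y-f(0)$, the numerator is still at most one and the denominator is larger, so the bound for $a=0$ applies. Hence

$$\kappa(y,\alpha)\le CA^2e^{w^2/2}. \tag{18}$$

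Theorem 1, with $N$ chosen from this bound, yields (16). ■

Since $A^2\le2\ln(1/p_A)$, the bounds (16) and (17) agree up to a power of $\ln(1/p_A)$.

## V. EXAMPLES

**1) An arbitrary Lipschitz objective.** Let $\mu$ be a median of $H$, and let $y>\mu$ with $p(y)>0$. Put $\alpha=\Psi^{-1}(p(y))$ and $r_0=(y-\mu)/L$.

By G1, $p(y-Lr)\le\Psi(r_0-r)$ for $0\le r<r_0$. In particular $r_0\le\alpha$, so $\Psi(r_0-r)/\Psi(\alpha-r)$ is nonincreasing in $r$. For $r\ge r_0$, use $p\le1=2\Psi(0)$. Together these give

$$\kappa\le\frac{2\Psi(r_0)}{p(y)}\le\frac1{p(y)}\exp\Big(-\frac{(y-\mu)^2}{2L^2}\Big).$$

Apart from its logarithmic overhead, splitting thus saves a factor of at least $e^{(y-\mu)^2/(2L^2)}$ over pure random search, with no assumption beyond Lipschitz continuity.

**2) Normal and sub-Gaussian values.** Let $f(a)=\sigma a$ with $0<\sigma\le L$, and take $B=A$, so that $y=\sigma A$. The class contains every $L$-Lipschitz objective whose values have law $N(0,\sigma^2)$. Condition A3 holds. The maximum in (12) is attained at $a=\sigma A/(L+\sigma)$, and

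$$w^2=\frac{L-\sigma}{L+\sigma}\,A^2.$$

For $d\ge26A^6$, the optimal cost on this class is therefore

$$p_A^{-(L-\sigma)/(L+\sigma)} \tag{19}$$

up to powers of $\ln(1/p_A)$. As $\sigma/L$ increases from $0$ to $1$, the exponent falls from $1$, that of pure random search, to $0$, that of pure adaptive search. When $\sigma=L/3$, the optimal cost is essentially the square root of $1/p_A$.

**3) A profile that flattens at the target.** Let $B=A$ and $f(a)=\sigma(a-a^2/(2A))$. Here $(y-f(a))^2=\sigma^2(A-a)^4/(4A^2)$, so A3 holds exactly when $\sigma\le\sqrt{2/3}\,L$. Since A2 already requires $\sigma\le L$, Theorem 2 is sharp over most of the admissible range, although $f$ is strictly concave.

**4) Boltzmann expectations.** The update in [12] and [19] requires an expectation under a Boltzmann distribution. Let $\pi_t$ be the probability measure proportional to $e^{H/t}d\gamma$. After the change of variables in Section II, this includes the Boltzmann distributions on a box.

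*Corollary 1:* Let A1 hold, let $|\Gamma|\le1$, and suppose $\pi_t(H>y)\le\varepsilon\le1/10$. Put $K=\lceil(LR/t+\ln(2/\varepsilon))/\varepsilon\rceil$. Given $y$, $R$ and a bound $\bar\kappa\ge\kappa(y,\alpha)$, one can estimate $E_{\pi_t}[\Gamma]$ to within $14\varepsilon$, with probability at least $3/4$, using $O(\bar\kappa R^{18}\varepsilon^{-2}K\ln K)$ evaluations.

*Proof:* Take $L=1$. Let $\mathcal Z=\int e^{H/t}d\gamma$ and $y_k=y-k\varepsilon t$ for $0\le k\le K$. Let $W(s)=e^{y_k/t}$ for the largest $y_k\le s$, and let $W(s)=0$ if there is none. Then $W(H)$ is a nonnegative combination of the indicators of the sets $\{H\ge y_k\}$, and $W(H)\le e^{H/t}$.

Each of the regions $\{H>y\}$, $\{y_K\le H\le y\}$ and $\{H<y_K\}$ contributes at most $\varepsilon\mathcal Z$ to $\int(e^{H/t}-W(H))\,d\gamma$. For the last region, we use $\mathcal Z\ge\frac12e^{(y-R)/t}$, which follows from (2).

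By (2), A1 also holds for the pair $(y_k,\alpha-k\varepsilon t)$. By (3), its dilution is at most $\bar\kappa$. Apply Theorem 1 at each of these levels with $\delta=1/4$, to both $\Gamma$ and $1$, and take medians of $O(\ln K)$ independent runs. With probability at least $3/4$, the resulting estimates of $\int\Gamma e^{H/t}d\gamma$ and $\mathcal Z$ both have error at most $4\varepsilon\mathcal Z$. Their ratio then has error at most $8\varepsilon/(1-4\varepsilon)\le14\varepsilon$. ■

Suppose $H$ has law $N(0,\sigma^2)$ under $\gamma$. Under $\pi_t$ it then has law $N(\sigma^2/t,\sigma^2)$, so we may take $y=\sigma A$ with $A=\sigma/t+\Psi^{-1}(\varepsilon)$. For fixed $\varepsilon$, $\sigma$ and $L$, Corollary 1 and (18) bound the cost as $t\to0$ by

$$\exp\Big(\Big(\frac{L-\sigma}{L+\sigma}+o(1)\Big)\frac{\sigma^2}{2t^2}\Big).$$

Importance sampling from $\gamma$ needs $\exp((1+o(1))\sigma^2/(2t^2))$ points [8]. The exponent above is also less than $L^2/(20t^2)$ for every $\sigma\le L$ and all small $t$, compared with the worst-case exponent $L^2/(8t^2)$ for sampling in [20].

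## VI. CONCLUSIONS

Under normal sampling, the Lipschitz constant and the range distribution suffice to bound the cost of an implementable adaptive search in every dimension. For tail profiles satisfying A3, and in high dimension, the bound is minimax optimal up to logarithmic factors. On those classes, selection and local random moves already deliver essentially the whole worst-case benefit of adaptation.

The results have several limits. We do not know the optimal cost for general profiles that violate A3, and we do not claim that the constant obtained for boxes is sharp. The logarithmic factors have not been optimized, and the parameters in Section III are chosen for the proof rather than for practical use. Finally, the lower bound is a worst-case statement, so it leaves room for surrogates to help on objectives with further structure.

## REFERENCES

[1] D. Aldous and U. Vazirani, "'Go with the winners' algorithms," *Proc. 35th IEEE Symp. Foundations of Computer Science*, 1994.

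[2] S.-K. Au and J. L. Beck, "Estimation of small failure probabilities in high dimensions by subset simulation," *Probab. Eng. Mech.*, vol. 16, 2001.

[3] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

[4] L. Bernard, A. Cohen, A. Guyader, and F. Malrieu, "Recursive estimation of a failure probability for a Lipschitz function," *SMAI J. Comput. Math.*, vol. 8, 2022.

[5] S. G. Bobkov and C. Houdré, "Isoperimetric constants for product probability measures," *Ann. Probab.*, vol. 25, 1997.

[6] K. Breitung, "The geometry of limit state function graphs and subset simulation: Counterexamples," *Reliab. Eng. Syst. Saf.*, vol. 182, 2019.

[7] F. Cérou, P. Del Moral, T. Furon, and A. Guyader, "Sequential Monte Carlo for rare event estimation," *Stat. Comput.*, vol. 22, 2012.

[8] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

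[9] P. Del Moral, *Feynman–Kac Formulae*. Springer, 2004.

[10] A. Guyader, N. Hengartner, and E. Matzner-Løber, "Simulation and estimation of extreme quantiles and extreme probabilities," *Appl. Math. Optim.*, vol. 64, 2011.

[11] D. Holzmüller and F. Bach, "Convergence rates for non-log-concave sampling and log-partition estimation," *J. Mach. Learn. Res.*, vol. 26, 2025.

[12] J. Hu and P. Hu, "Annealing adaptive search, cross-entropy, and stochastic approximation in global optimization," *Nav. Res. Logist.*, vol. 58, 2011.

[13] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] H. E. Romeijn and R. L. Smith, "Simulated annealing and adaptive search in global optimization," *Probab. Eng. Inform. Sci.*, vol. 8, 1994.

[16] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, 1953.

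[17] N. Schweizer, "Non-asymptotic error bounds for sequential MCMC methods in multimodal settings," arXiv:1205.6733, 2012.

[18] Z. B. Zabinsky and R. L. Smith, "Pure adaptive search in global optimization," *Math. Program.*, vol. 53, 1992.

[19] Q. Zhang and J. Hu, "Enhancing random search with surrogate models for Lipschitz continuous optimization," *IEEE 15th Int. Conf. Automation Science and Engineering*, 2019.

[20] "The dimension-free query complexity of exact Gaussian tilting," arXiv:2612.35381, 2026.
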